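# Identifiability of dynamic seasonality and trend near the ends of a finite record

Claude

*Autonomous unpublished manuscript*

**Abstract.** A seasonal signal whose amplitudes and frequencies vary at rate $\epsilon$ is known to determine them up to order $\epsilon$, provided it is observed on the whole line and without trend. We ask where this remains true in a finite record that also contains a low-frequency trend of size $B$. The answer is an explicit region of the time-frequency plane, on the time scale $\log(B/\epsilon)$. However long the record is, each end carries a blind zone in which the trend can conceal changes in the seasonality. We determine the length of this zone, and the ambiguity of amplitude, frequency and phase inside it, with exact asymptotic constants. Below a critical record length, the ambiguity is everywhere $\epsilon^{\alpha+o(1)}$ for an explicit $\alpha<1$. The lower bounds apply to every estimator. The constants in the blind zone are attained under small heteroscedastic, dependent errors.

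*Keywords:* Boundary effect, Cone of influence, Identifiability, Instantaneous frequency, Prolate spheroidal sequences, Real-time seasonal adjustment

## 1. Introduction

The decomposition of a series into trend and seasonality is most often wanted at the newest observations. An epidemiologist asks whether this winter's peak has moved, and a clinician asks whether a patient is breathing faster now. Time-frequency methods are least reliable exactly there. This is usually blamed on the analysis window, which overhangs the data, and it is treated by padding, forecasting or changing the window.

Chen, Cheng and Wu (2014) modelled a series as the sum of slowly modulated oscillations, a low-frequency trend and heteroscedastic, dependent errors. They proved that two representations of the same seasonal signal on $\mathbb R$ differ by $O(\epsilon)$, where $\epsilon$ bounds the rate of modulation. They also asked how the analysis depends on the length of the series, and answered in part by noting that their estimator is local. Their identifiability theorem, however, involves neither the trend nor an end of the record. It therefore does not say whether the boundary effect is a defect of the methods or a property of the model.

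We show that part of the boundary effect belongs to the model, and we compute that part. Suppose that the trend is bounded by $B$ and has frequencies in $[-c_0,c_0]$. In a long, finely sampled record, a component of frequency $\xi$ is determined up to $O(\epsilon)$ only at distances greater than about
$$\frac{c_0}{\pi^2(\xi^2-c_0^2)}\,\log\frac B\epsilon$$
from the ends. Closer to an end, no method improves, in the worst case and to leading order, on extrapolation from that distance. At the last observation the phase is ambiguous to order $\epsilon\log^2(1/\epsilon)$. In a shorter record the two blind zones interact, and they meet at a critical length given by an elliptic integral. Conversely, any record longer than this multiple of $\log(B/\epsilon)$ gives, in its central part, the accuracy previously known for the whole line.

Section 2 reviews related work and sets up the problem. Section 3 states the results, Section 4 evaluates the constants in an example, and Section 5 lists open problems. All proofs are in the Supplementary.

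## 2. Model

We address three questions.

- **Q1:** How long must a record be to identify the seasonality up to order $\epsilon$?
- **Q2:** At which times in such a record is this accuracy available?
- **Q3:** How large is the ambiguity at the other times, and in shorter records?

### 2.1. Some related approaches

*Identifiability.* Kowalski, Meynard and Wu (2018) extended the theorem of Chen et al. to fast-varying frequencies. Liu, Shi and Hou (2015) proved a related uniqueness result for sparse decompositions. Neither paper treats a trend at the end of a record.

*Boundary corrections.* The cone of influence of Torrence and Compo (1998) marks the region in which a given wavelet is affected by the ends. Su and Wu (2016) reduce latency by using asymmetric windows. Meynard and Wu (2021) extend the signal by forecasting, with error bounds for noisy sums of sinusoids. Wildi and McElroy (2019) study the trade-off between accuracy and timeliness for linear real-time filters. These works concern particular families of procedures, whereas the region found below depends only on the model.

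*Band-limited functions.* A band-limited function can oscillate faster than its highest frequency, at the price of being exponentially larger elsewhere (Berry, 1994); see also Landau (1986) on extrapolation. Our main tool is the commuting matrix of Slepian (1978). Lemma S.1 is a crude but uniform form of his asymptotics, and Bonami and Karoui (2017) give eigenvalue estimates of similar precision in continuous time. We also use the relation between attenuation and phase of Bode (1945), Prony's annihilating polynomial, and moduli of continuity in the manner of Donoho and Liu (1991). To our knowledge, Q1–Q3 have not been considered before.

### 2.2. Functional classes

Fix $0<c_0<c_1<c_2$, $0<d<1$, $B>0$, an integer $k_0\ge0$ and a sampling interval $0<\tau<1/(2c_2)$.

**Definition 2.1** (Chen et al., 2014). The class $\mathcal A^{c_1,c_2}_{\epsilon,d}$ consists of the sums $f=\sum_{k=1}^KA_k\cos(2\pi\phi_k)$, $K\geq1$, with $A_k\in C^1(\mathbb R)$ and $\phi_k\in C^2(\mathbb R)$, such that $A_k$ and $\phi_k'$ take values in compact subsets of $(c_1,c_2)$ and
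$$|A_k'|\le\epsilon\phi_k',\qquad|\phi_k''|\le\epsilon\phi_k',\qquad\phi_k'-\phi_{k-1}'\ge d(\phi_k'+\phi_{k-1}').$$

We always take $f$ together with such a representation. The last condition forces $K\le K_0$ for some $K_0=K_0(c_1,c_2,d)$.

**Definition 2.2.** A bounded continuous function is *low-pass* if its Fourier transform is supported in $[-c_0,c_0]$, with frequency measured in cycles per unit time. A pair $(f,T)$ is *admissible* if $f\in\mathcal A^{c_1,c_2}_{\epsilon,d}$ and $T$ is the sum of a real polynomial of degree less than $k_0$ and a real low-pass function $T_0$ with $\sup|T_0|\le B$.

Polynomials and band-limited functions are the examples of trend given by Chen et al. We have added the bound $B$, which cannot be dispensed with; see remark (b) below. The observations are
$$Y_j=f(j\tau)+T(j\tau)+e_j,\qquad0\le j<N,$$
where $N=\infty$ is allowed.

### 2.3. Identifiability from a record

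Fix $\xi\in(c_1,c_2)$, and write $\Lambda=\log(B/\epsilon)$ and $t_n=n\tau$. Consider two admissible pairs $(f,T)$ and $(\tilde f,\tilde T)$. The *partner* at $t_n$ of a component $(A,\phi)$ of $f$ is a component $(\tilde A,\tilde\phi)$ of $\tilde f$ whose frequency at $t_n$ is nearest to $\phi'(t_n)$.

**Definition 2.3.** The moduli $M_A$, $M_{\phi'}$ and $M_\phi$ are the suprema of
$$|A-\tilde A|(t_n),\qquad|\phi'-\tilde\phi'|(t_n),\qquad\operatorname{dist}\{(\phi-\tilde\phi)(t_n),\mathbb Z\}.\tag{1}$$
The suprema are over all admissible pairs with $(f+T)(j\tau)=(\tilde f+\tilde T)(j\tau)$ for $0\le j<N$, and over all components with $|\phi'(t_n)-\xi|\le1/\Lambda$.

The classes are invariant under time reversal. We may therefore take $n\le N/2$ and read $n$ as the distance from the nearer end. Thus $n=0$ corresponds to real-time analysis and $n<0$ to forecasting.

## 3. Method and Theory

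### 3.1. Notation

Put $\theta_0=2\pi\tau c_0$ and $\theta=2\pi\tau\xi$, so that $0<\theta_0<\theta<\pi$. For $s\in[\theta_0,\pi]$ and $\vartheta\in[0,\pi]$ define
$$S(s,\vartheta)=\int_{\theta_0}^s\sqrt{\frac{(\cos y-\cos\vartheta)_+}{\cos\theta_0-\cos y}}\;dy .$$
The function $S(\pi,\cdot)$ is continuous, vanishes on $[0,\theta_0]$ and increases strictly on $[\theta_0,\pi]$. Set
$$\lambda_*=\frac2{S(\theta,\theta)},\qquad \kappa(s)=\frac{\sin\theta_0}{\pi(\cos\theta_0-\cos s)}.$$

For $0<\lambda<\infty$, let $\theta_*$ solve $\lambda S(\pi,\theta_*)=2$, and put $\theta_*=\pi$ if there is no solution. Then $\theta>\theta_*$ exactly when $\lambda>\lambda_*$. Define
$$\ell_*=\frac\lambda2\left(1-\sqrt{\frac{\cos\theta_*-\cos\theta}{\cos\theta_0-\cos\theta}}\right)\ \text{ if }\lambda_*<\lambda<\infty,\qquad\ell_*=\kappa(\theta)\ \text{ if }\lambda=\infty.\tag{2}$$
Since $S(\pi,\vartheta)\sim\pi(\vartheta-\theta_0)/2$ as $\vartheta\downarrow\theta_0$, the first expression tends to the second as $\lambda\to\infty$.

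### 3.2. An estimator

For an integer $m$, called the *anchor*, let
$$\|y\|_m=\sum_{0\le j<N}\frac{|y_j|}{(1+|j-m|)^2}.$$
For $N<\infty$, choose an admissible pair whose sample vector minimizes the $\|\cdot\|_m$-distance to $Y$ to within $\epsilon$. Searching a countable dense set of sample vectors makes the choice measurable. Let $(\hat A,\hat\phi)$ be the fitted component whose frequency at $t_m$ is nearest to $\xi$. Estimate amplitude, frequency and phase at $t_n$ by
$$\hat A(t_m),\qquad\hat\phi'(t_m),\qquad\hat\phi(t_m)+(t_n-t_m)\hat\phi'(t_m).\tag{3}$$

### 3.3. Theory

All limits are taken as $\epsilon\to0$, with the other model parameters fixed.

**Assumption (A1):** $n\le N/2$, $N/\Lambda\to\lambda\in(0,\infty]$ and $n/\Lambda\to\ell\in(-\infty,\infty]$.

**Assumption (A2):** $N<\infty$, the law of $(e_j)$ does not depend on $(f,T)$, and $\mathbb Ee_j^2\le\sigma^2$ for all $j$.

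**Theorem 3.1** (The blind zone). *Suppose (A1) holds with $\lambda_*<\lambda\le\infty$.*

*(i) If $\ell>\ell_*$, then $M_A\asymp M_{\phi'}\asymp M_\phi\asymp\epsilon$.*

*(ii) If $\ell<\ell_*$, put $D=\tau(\ell_*-\ell)\Lambda$. Then*
$$M_A\sim2\epsilon\xi D,\qquad M_{\phi'}\sim2\epsilon\xi D,\qquad M_\phi\sim\epsilon\xi D^2.$$

**Theorem 3.2** (Short records). *Suppose (A1) holds with $\lambda<\lambda_*$. Then, whatever the value of $\ell$, each of the three moduli equals $\epsilon^{\alpha+o(1)}$, where*
$$\alpha=\tfrac12\lambda S(\theta,\theta_*)\in(0,1).$$

**Theorem 3.3** (Estimation). *Suppose (A1) and (A2) hold. Consider admissible pairs having a component with $|\phi'(t_n)-\xi|\le1/\Lambda$, and measure errors as in (1).*

*(i) For every estimator of one of the three features, there is such a pair under which, with probability at least $1/2$, the error is at least half the lower bound given by Theorem 3.1 or 3.2.*

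*(ii) In the setting of Theorem 3.1(i), take $m=n$ and $\gamma>1$. With probability at least $1-\gamma^{-2}$, the errors of (3) are at most $C(\epsilon+\gamma\sigma)$.*

*(iii) In the setting of Theorem 3.1(ii), suppose $\sigma=o(\epsilon\Lambda)$ and fix $\eta>0$. For a suitable anchor, with probability tending to one uniformly, the errors of (3) are at most $1+\eta$ times $\epsilon\xi D$, $\epsilon\xi D$ and $\epsilon\xi D^2/2$ respectively. By (i), these constants cannot be improved.*

Several remarks follow.

(a) By (2), the region of $O(\epsilon)$ identifiability for finite $\lambda$ is asymptotically
$$4\,\frac nN\Big(1-\frac nN\Big)(\cos\theta_0-\cos\theta)>\cos\theta_0-\cos\theta_*.$$
This is a cone of influence that no padding, forecast or choice of window can remove.

(b) The blind zone is caused by the low-pass trend. If only polynomial trends are allowed, Lemma S.3 with $B=0$ and $h$ a unit impulse gives moduli $O(\epsilon)$ at $n=0$. If the bound $B$ is dropped, a finite record identifies nothing, because every finite vector is a sample of a low-pass function by Lemma S.1(iii).

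(c) A procedure that uses equally many observations on both sides of $t_n$ needs about $\lambda_*\Lambda/2$ on each side. If $\theta\le\pi-\theta_0$, then $\sin y\ge\sin\theta_0$ on $[\theta_0,\theta]$, and substituting for $\cos y$ in $S$ gives $\lambda_*\ge4\kappa(\theta)$. Such procedures therefore have at least twice the optimal delay.

(d) Assumption (A2) allows arbitrary dependence and heteroscedasticity. The errors need not be centred, so they may include an $O(\epsilon)$ departure of the trend from Definition 2.2.

## 4. A Numerical Example

As $\tau\to0$,
$$\tau\kappa(\theta)\to\frac{c_0}{\pi^2(\xi^2-c_0^2)},\qquad\tau\lambda_*\to\frac1{\pi\xi\{\mathbf K(k)-\mathbf E(k)\}},\qquad k^2=1-\frac{c_0^2}{\xi^2},$$
where $\mathbf K$ and $\mathbf E$ are the complete elliptic integrals.

Take an annual cycle and a trend whose periods are at least 18 months, so that $\xi=1$ and $c_0=2/3$. The two limits are then $0.122$ and $0.547$ years. For $B/\epsilon=10^3$, a long record has a blind zone of about ten months, and the critical length is about 3.8 years. These figures evaluate the leading terms only and are not finite-sample guarantees.

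## 5. Discussion

We have determined where a finite record identifies dynamic seasonality in the presence of a trend, and how large the ambiguity is elsewhere. The following problems remain open.

- The borderline cases $\ell=\ell_*$ and $\lambda=\lambda_*$ are not covered, and we have not found the widths of the two transitions.
- The lower bounds hold at every noise level, but we show that the constants in the blind zone are attained only for $\sigma=o(\epsilon\Lambda)$.
- The fit in Section 3.2 is not a convex problem. A fast procedure with the same guarantees would be useful.

---

# Supplementary Materials

## S.1. Preliminaries

Constants $C,c>0$ may depend on the fixed parameters but not on $\epsilon$. A quantity is *negligible* if it is $O(\Lambda^{-M})$ for every $M$. Write $I=[-\theta_0,\theta_0]$ and $\hat h(s)=\sum_jh_je^{ijs}$, and let $\|\cdot\|$ be the norm of $L^2(ds/2\pi)$ on the circle. The *complex form* of a component is $z=Ae^{2\pi i\phi}$. We use three elementary facts.

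**(F1)** If $h$ is finitely supported and $L$ is low-pass, then
$$\Big|\sum_jh_jL(j\tau)\Big|\le C\sup|L|\,\sup_I(|\hat h|+|\hat h'|).$$
Indeed, the sum is unchanged when $\hat h$ is replaced by a smooth periodic function that agrees with it near $I$. The $\ell^1$ norm of the Fourier coefficients of such a function is at most $C$ times its $C^1$ norm.

**(F2)** For $X\in L^2(I)$, the function $t\mapsto(2\pi)^{-1}\int_IX(s)e^{-ist/\tau}ds$ is low-pass and bounded by $\|X1_I\|$.

**(F3)** Let $z=Ae^{2\pi i\phi}$ be bounded in $C^2$, with $A$ and $\phi'$ in a fixed compact subset of $(c_1,c_2)$ and $|A'|,|\phi''|\le(1-c)\epsilon\phi'$. Let $\sup_j|\rho_j|=o(\epsilon)$. Interpolating $(\rho_j)$ by disjoint translates of a fixed smooth bump gives $\tilde z$ with $\tilde z(j\tau)=z(j\tau)+\rho_j$ and $\log(\tilde z/z)=o(\epsilon)$ in $C^2$. Hence $\operatorname{Re}\tilde z\in\mathcal A^{c_1,c_2}_{\epsilon,d}$ for small $\epsilon$, and its three features differ from those of $z$ by $o(\epsilon)$.

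Now let $N$ be finite and large, and put $\nu^2=(N^2-1)/4$. Let $J$ be the symmetric tridiagonal matrix, indexed by $0,\dots,N-1$, with
$$J_{jj}=\Big(\frac{N-1}2-j\Big)^2\cos\theta_0,\qquad J_{j-1,j}=\frac{j(N-j)}2.$$
Its absolute row sums are at most $\nu^2$. So each real unit eigenvector $u$ has eigenvalue $\nu^2\cos\vartheta$ for some $\vartheta=\vartheta(u)\in[0,\pi]$.

We use the following facts from Slepian (1978). The eigenvalues are simple. Up to a unimodular constant, $U(s)=e^{-i(N-1)s/2}\hat u(s)$ is real and is either even or odd. It satisfies
$$(pU')'=qU,\qquad p=\cos\theta_0-\cos s,\qquad q=\nu^2(\cos s-\cos\vartheta).\tag{S.1}$$
Finally, with $\Theta=\|\hat u1_I\|^2$,
$$\frac1{2\pi}\int_I\hat u(s)e^{-ijs}ds=\Theta u_j,\qquad0\le j<N.\tag{S.2}$$

For $s\in[\theta_0,\pi]$, put $R(s)=\nu\{S(\pi,\vartheta)-S(s,\vartheta)\}=\int_s^\pi\sqrt{q_+/p}$, and let $R_0=R(\theta_0)$.

**Lemma S.1.** *The following hold uniformly over the eigenvectors $u$.*

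*(i) $|\hat u|+|\hat u'|$ is at most $N^Ce^{-R_0}$ on $I$, and at most $N^Ce^{-R(s)}$ at $s\in[\theta_0,\pi]$.*

*(ii) $|\hat u(s)|\ge N^{-C}e^{-R(s)}$ for $\theta_0+1/N\le s\le\vartheta$.*

*(iii) There is a low-pass $L$ with $L(j\tau)=u_j$ for $0\le j<N$ and $\sup|L|\le N^Ce^{R_0}$.*

*Proof.* **Step 1: Behaviour near $\theta_0$.** Put $W=pU'$, so that $W(s)=\int_{\theta_0}^sqU$. Since $|p(s)|\ge c|s-\theta_0|$ on $[0,\pi]$,
$$|U'(s)|\le CN^2\max\{|U(y)|:y\text{ between }\theta_0\text{ and }s\}.\tag{S.3}$$
Let $U_0=U(\theta_0)$. For a small fixed $c$, (S.3) gives $|U-U_0|\le|U_0|/2$ when $|s-\theta_0|\le cN^{-2}$. Hence $U_0\ne0$, and we take $U_0>0$. Put $s_1=\theta_0+cN^{-2}$.

**Step 2: An upper bound on growth.** On $[s_1,\pi]$ let $w=p(|q|+1)$ and $E=wU^2+W^2$. By (S.1), $E'=w'U^2+2(2q_++1)UW$. Since $2|UW|\le E/\sqrt w$,
$$E'/E\le|(\log w)'|+2\sqrt{q_+/p}+p^{-1/2}.$$
The total variation of $\log w$ is $O(\log N)$. Also $w\ge N^{-C}$ and $E(s_1)\le N^CU_0^2$. Integrating, and then using (S.3), we obtain
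$$|U(s)|+|U'(s)|\le N^CU_0e^{R_0-R(s)},\qquad\theta_0\le s\le\pi.\tag{S.4}$$
Step 1 gives $\Theta\ge N^{-C}U_0^2$. Hence $1-\Theta\le N^Ce^{2R_0}\Theta$, and so $\Theta\ge N^{-C}e^{-2R_0}$. Now (S.2) and (F2) give (iii).

If $\vartheta<\theta_0+1/N$, then $R_0=O(1)$, so (i) is trivial and (ii) is vacuous. From now on assume $\vartheta\ge\theta_0+1/N$.

**Step 3: A lower bound on $U_0$.** On $[0,\theta_0)$ the function $|p|q$ is positive and decreasing. The function $U^2+W^2/(|p|q)$ has derivative $W^2\{1/(|p|q)\}'\ge0$ and tends to $U_0^2$ at $\theta_0$. Thus $|U|\le U_0$ on $I$, and (S.3) gives $|U'|\le CN^2U_0$ there. Together with (S.4) and $\|U\|=1$, this yields $U_0\ge N^{-C}e^{-R_0}$.

**Step 4: A lower bound on growth.** On $(\theta_0,\vartheta)$ both $p$ and $q$ are positive, so $U$ and $W$ are positive and increasing. Moreover,
$$(UW)'=W^2/p+qU^2\ge2\sqrt{q/p}\;UW.$$
Since $q\ge cN$ on $[\theta_0,s_1]$, we have $(UW)(s_1)\ge N^{-C}U_0^2$. Also $R_0-R(s_1)=O(1)$ and $W\le CN^2U$. Therefore
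$$U(s)\ge N^{-C}U_0e^{R_0-R(s)},\qquad s_1\le s\le\vartheta.$$
With Step 3 this proves (ii). Taking $s=\vartheta$ and using $|U|\le\sqrt N$ gives $U_0\le N^Ce^{-R_0}$. With (S.4) and Step 3 this proves (i). ∎

The next lemma locates each eigenvector on a level curve of
$$P(x,s)=\cos\theta_0-4x(1-x)(\cos\theta_0-\cos s).$$

**Lemma S.2.** *Fix $\delta>0$, and let $g$ range over a family of smooth functions whose derivatives of each order, including order zero, are uniformly bounded. Suppose $|P(x,s)-\cos\vartheta(u)|\ge\delta$ for all $x\in[0,1]\cap\operatorname{supp}g$. Then for every $M$, uniformly in $g$, $s$ and $u$,*
$$\sum_jg(j/N)e^{-ijs}u_j=O(N^{-M}).$$

*Proof.* Multiply $g$ by a cut-off that leaves it unchanged on $[0,1]$, so that its support lies in $[-1,2]$ and the inequality holds there with $\delta/2$. Write $[g]$ for the vector $(g(j/N)e^{-ijs})_j$, and put $g_0=g/\{P(\cdot,s)-\cos\vartheta\}$.

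The three-term formula for $J$ is also valid in the first and last rows, because the missing coefficients vanish. Taylor's formula therefore gives
$$(\nu^{-2}J-\cos\vartheta)[g_0]=[g]+N^{-1}[g_1].$$
Here $g_1$ has uniformly bounded derivatives and is supported within $1/N$ of $\operatorname{supp}g$. The left side is orthogonal to $u$, so $\langle[g],u\rangle=-N^{-1}\langle[g_1],u\rangle$. Iterating proves the lemma. ∎

Two consequences of the definitions will be used repeatedly. First, if $\lambda_*<\lambda<\infty$, then $P(\cdot,\theta)$ decreases strictly on $[0,1/2]$, and (2) says that
$$P(\ell_*/\lambda,\theta)=\cos\theta_*.\tag{S.5}$$
Second, for finite $\lambda$ and uniformly in $u$,
$$R_0/\Lambda=\lambda S(\pi,\vartheta)/2+o(1).\tag{S.6}$$

## S.2. Proof of Theorem 3.1

We need two more lemmas. The first turns a filter that suppresses trends into an upper bound. Put $r=4K_0+k_0$.

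**Lemma S.3.** *Let $N<\infty$, let $h$ be supported in $\{0,\dots,N-r-1\}$, and put $H(s)=\sum_jh_je^{i(j-n)s}$. Suppose the sample vectors of two admissible pairs differ by at most $\beta$ in $\|\cdot\|_n$, and set*
$$\Gamma=(\epsilon+\beta)\sum_j|h_j|(1+|j-n|)^2+B\sup_I(|H|+|H'|).$$
*Let $z$ and $\tilde z$ be the complex forms of a component and its partner at $t_n$. Put $\omega=2\pi\tau\phi'(t_n)$ and $\tilde\omega=2\pi\tau\tilde\phi'(t_n)$. If $\Gamma/|H(\omega)|$ is small enough, then*
$$|\omega-\tilde\omega|\le C\Gamma/|H(\omega)|,\qquad|z(t_n)H(\omega)-\tilde z(t_n)H(\tilde\omega)|\le C\Gamma.$$

*Proof.* Freezing amplitudes and frequencies at $t_n$ gives
$$2(f-\tilde f)(j\tau)=\sum_lv_le^{i(j-n)\omega_l}+O\{\epsilon(1+|j-n|)^2\}.$$
The sum has at most $4K_0$ terms, one for each complex form and one for its conjugate. Among the pairs $(v_l,\omega_l)$ are $(z(t_n),\omega)$ and $(-\tilde z(t_n),\tilde\omega)$.

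Replace $j$ by $j+k$, multiply by $h_j$ and sum over $j$. By (F1), applied to translates of the trends,
$$\sum_lv_lH(\omega_l)e^{ik\omega_l}+(\text{a polynomial in }k\text{ of degree}<k_0)=O(\Gamma),\qquad0\le k\le r.\tag{S.7}$$

Let $\Pi(\zeta)=(\zeta-1)^{k_0}\prod(\zeta-e^{i\omega_l})$, where the product omits the two distinguished terms. The separation condition, the choice of partner and $2c_2\tau<1$ keep all roots of $\Pi$ a fixed distance from $e^{i\omega}$. Hence $|\Pi(e^{i\omega})|\ge c$.

Combining the relations (S.7) with the coefficients of $(\zeta-e^{i\tilde\omega})\Pi(\zeta)$ removes every term but one, and gives the first inequality. Combining them with the coefficients of $\Pi$ gives
$$z(t_n)H(\omega)\Pi(e^{i\omega})-\tilde z(t_n)H(\tilde\omega)\Pi(e^{i\tilde\omega})=O(\Gamma).$$
By the first inequality, we may replace $\Pi(e^{i\omega})$ by $\Pi(e^{i\tilde\omega})$, and the latter is bounded away from zero. This gives the second inequality. ∎

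The second lemma shows that a trend can imitate a smooth modulation supported in the blind zone.

**Lemma S.4.** *Let $\lambda_*<\lambda\le\infty$ and $g\in C_c^\infty(-\infty,\ell_*)$, and put $y_j=g(j/\Lambda)e^{-ij\theta}$. There is a low-pass $L$ for which both $\epsilon\sup|L|$ and $\sup_{0\le j<N}|y_j-L(j\tau)|$ are negligible.*

*Proof.* Suppose first that $\lambda<\infty$. By (S.5) there is $\delta>0$ such that $P(x,\theta)\ge\cos\theta_*+2\delta$ whenever $x\in[0,1]$ and $xN/\Lambda\in\operatorname{supp}g$. Expand $(y_j)_{0\le j<N}$ in the eigenvectors. By Lemma S.2, the terms with $\cos\vartheta\le\cos\theta_*+\delta$ are negligible. For the other terms, (S.6) gives $R_0\le(1-c)\Lambda$. Lemma S.1(iii) extends their sum to a low-pass function bounded by $N^Ce^{(1-c)\Lambda}$.

For $\lambda=\infty$ it suffices to treat $N=\infty$. The function
$$F(\zeta)=\frac{\theta_0}\pi+\frac1{\pi i}\log\frac{1-\zeta e^{-i\theta_0}}{1-\zeta e^{i\theta_0}}$$
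is analytic in the unit disc, and its real part is the Poisson integral of $1_I$. Hence $G(s)=\overline{\exp\{\Lambda F(e^{is})\}}$ is bounded and has no Fourier coefficients of positive index. On $I$ we have $|G|=e^\Lambda$. On the complementary arc,
$$G=e^{i\Lambda\Psi},\qquad\Psi(s)=\frac1\pi\log\frac{\sin\{(s-\theta_0)/2\}}{\sin\{(s+\theta_0)/2\}},\qquad\Psi'=\kappa.$$

Since $\ell_*=\kappa(\theta)$, there are $\delta>0$ and an arc around $\theta$, separated from $I$, on which $\kappa\ge\delta+\max\operatorname{supp}g$. Let $\chi$ be a smooth cut-off supported in this arc and equal to one near $\theta$. Regard $y$ as a sequence on $\mathbb Z$. Repeated summation by parts shows that $(1-\chi)\hat y$ is negligible.

The Fourier coefficients of $Q=\chi\hat y/G$ are
$$Q_k=\frac1{2\pi}\sum_jy_j\int\chi(s)e^{i\{(j-k)s-\Lambda\Psi(s)\}}ds.$$
For $k\ge0$ and $y_j\ne0$, the phase has derivative at most $-(k+\delta\Lambda)$, and its higher derivatives are $O(\Lambda)$. Repeated integration by parts gives $Q_k=O\{(k+\Lambda)^{-M}\}$ for every $M$. Thus $Q^+=\sum_{k\ge0}Q_ke^{iks}$ has negligible norm.

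The function $G(Q-Q^+)=\chi\hat y-GQ^+$ has coefficients of negative index only. Since $|G|=1$ off $I$, it follows that
$$y_j=\frac1{2\pi}\int_IG(s)Q^+(s)e^{-ijs}ds+(\text{negligible}),$$
uniformly in $j\ge0$. By (F2), the integral term samples a low-pass function bounded by $e^\Lambda\|Q^+\|$. ∎

We now prove the theorem.

**Step 1: Upper bound in (i).** We show more generally that if the sample vectors differ by at most $\beta$ in $\|\cdot\|_n$ and $\phi'(t_n)=\xi+o(1)$, then
$$\text{each quantity in (1) is at most }C(\epsilon+\beta).\tag{S.8}$$
The quantities are bounded, so we may assume that $\beta$ is small.

Let $\lambda<\infty$, and use the eigenvectors of size $N'=N-r$. By (S.5), $P(\ell/\lambda,\theta)<\cos\theta_*$. Choose smooth cut-offs $g$ and $\chi$, equal to one near $\ell/\lambda$ and $\theta$ respectively, with $\operatorname{supp}g\subset(0,1)$. Take their supports so small that $P\le\cos\theta_*-2\delta$ on $\operatorname{supp}g\times\operatorname{supp}\chi$ for some $\delta>0$. Put
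$$v_j=\frac1{2\pi}\int\chi(s)e^{-i(j-n)s}ds.$$
Let $h$ be the orthogonal projection of $(g(j/N')v_j)_j$ on the span of the eigenvectors with $\cos\vartheta\le\cos\theta_*-\delta$, extended by zero to $\mathbb Z$.

The sequence $v_j$ decays faster than any power of $|j-n|$. Applying Lemma S.2 under the integral sign, we see that $\sum_{j\in\mathbb Z}|h_j-v_j|(1+|j-n|)^2$ is negligible. Hence $H=\chi+o(1)$ in $C^1$, and $\sum_j|h_j|(1+|j-n|)^2\le C$.

By (S.6), the retained eigenvectors have $R_0\ge(1+c)\Lambda$. Lemma S.1(i) then gives $\sup_I(|H|+|H'|)=o(\epsilon)$. So $\Gamma\le C(\epsilon+\beta)$, and Lemma S.3 bounds both $|\omega-\tilde\omega|$ and $|z(t_n)-\tilde z(t_n)|$ by $C(\epsilon+\beta)$. This proves (S.8).

If $\lambda=\infty$, keep only $\lfloor\lambda'\Lambda\rfloor$ consecutive observations, with $\lambda'$ large and fixed. Take the first ones if $\ell<\infty$, and those centred at $n$ if $\ell=\infty$. The finite case applies, because the value of $\ell_*$ for $\lambda'$ tends to $\kappa(\theta)$.

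**Step 2: Lower bound in (i).** Take $z(t)=ae^{2\pi i\xi t}$ with $c_1<|a|<c_2$ and $\arg z(t_n)=\pi/4$. Put $\tilde z=z+ib\epsilon$ for a small constant $b>0$. The two functions have the same real part, and $\log(\tilde z/z)=ib\epsilon/z+O(\epsilon^2)$ in $C^2$. So both representations belong to the class, and each quantity in (1) is at least $c\epsilon$.

**Step 3: Upper bound in (ii).** Fix $\ell'\in(\ell_*,\lambda/2)$ and put $m=\lceil\ell'\Lambda\rceil$. By (S.8), the three differences at $t_m$ are $O(\epsilon)$. Between $t_n$ and $t_m$ every frequency changes by $O(\epsilon\Lambda)=o(1)$. So the partner stays the same, and on this interval
$$|A'-\tilde A'|,\ |\phi''-\tilde\phi''|\le2\epsilon\xi\{1+o(1)\}.$$
Integrate from $t_m$ to $t_n$, once for amplitude and frequency and twice for phase. Then let $\ell'\downarrow\ell_*$.

**Step 4: Lower bound in (ii).** Fix a small $\eta>0$. Choose real $g_1,g_2\in C_c^\infty(-\infty,\ell_*)$ with $|g_1'|,|g_2''|\le1-\eta$ and
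$$g_1(\ell),\ -g_2'(\ell)\ge(1-2\eta)(\ell_*-\ell),\qquad g_2(\ell)\ge(1-2\eta)(\ell_*-\ell)^2/2.$$
To obtain them, start from $(1-\eta)(\ell_*-x)_+$ and $(1-\eta)(\ell_*-x)_+^2/2$. Shift these slightly to the left, return them slowly to zero to the left of $\ell-1$, and mollify.

Fix $a\in(c_1,c_2)$ and put
$$\mu(t)=\frac{\epsilon\xi\tau\Lambda}a\,g_1\Big(\frac t{\tau\Lambda}\Big)+2\pi i\,\epsilon\xi(\tau\Lambda)^2g_2\Big(\frac t{\tau\Lambda}\Big),\qquad z^\pm(t)=ae^{2\pi i\xi t\pm\mu(t)}.$$
Both $z^+$ and $z^-$ satisfy the hypotheses of (F3), and
$$z^+-z^-=2a\mu e^{2\pi i\xi t}+O(\epsilon^3\Lambda^6).$$
Apply Lemma S.4 to $g_1$ and $g_2$, and take complex conjugates. This gives a real low-pass $T_0$ with $\sup|T_0|=o(1)$ such that
$$\operatorname{Re}(z^+-z^-)(j\tau)=T_0(j\tau)+\rho_j\quad(0\le j<N),\qquad\sup_j|\rho_j|=o(\epsilon).$$
Let $\tilde z$ be obtained from $z^-$ and $(\rho_j)$ by (F3). The pairs $(\operatorname{Re}z^+,0)$ and $(\operatorname{Re}\tilde z,T_0)$ are admissible and have the same samples. Their differences (1) are at least $1-2\eta-o(1)$ times $2\epsilon\xi D$, $2\epsilon\xi D$ and $\epsilon\xi D^2$. Letting $\eta\downarrow0$ completes the proof. ∎

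## S.3. Proof of Theorem 3.2

Here $\theta<\theta_*$. Put $\alpha_*=\lambda S(\pi,\theta_*)/2$. Then $0<\alpha<\alpha_*\le1$, and $\alpha_*=1$ if $\theta_*<\pi$. Powers of $N$ are $\epsilon^{o(1)}$.

**Step 1: Upper bound.** There are eigenvectors with $\vartheta\to\theta_*$. Otherwise, along a subsequence, all values of $\cos\vartheta$ would stay away from $\cos\theta_*=P(1/2,\theta_*)$. Lemma S.2, with $s=\theta_*$ and $g$ a narrow bump at $1/2$, would then make every coefficient of $[g]$ negligible. This is impossible, since the norm of $[g]$ tends to infinity.

Let $h$ be such an eigenvector of size $N-r$. By Lemma S.1, uniformly for $s=\theta+o(1)$,
$$|H(s)|=\epsilon^{\alpha_*-\alpha+o(1)},\qquad|H'(s)|\le\epsilon^{\alpha_*-\alpha+o(1)}.$$
The same lemma gives $\Gamma\le\epsilon^{\alpha_*+o(1)}$ when $\beta=0$. The first inequality of Lemma S.3 yields $|\omega-\tilde\omega|\le\epsilon^{\alpha+o(1)}$, and therefore $|H(\omega)-H(\tilde\omega)|\le\epsilon^{\alpha_*+o(1)}$. The second then yields $|z(t_n)-\tilde z(t_n)|\le\epsilon^{\alpha+o(1)}$.

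**Step 2: Lower bound.** Fix $\eta>0$ and $a\in(c_1,c_2)$. Put $b=\epsilon^{\alpha+\eta}$ and
$$z^+(t)=ae^{2\pi i\xi(t-t_n)},\qquad z^-(t)=(a+b)e^{2\pi i\{(\xi+b)(t-t_n)+b\}}.$$
Expand the sample vector of $z^+-z^-$ in the eigenvectors of size $N$. By Lemma S.1(i) and the mean value theorem, the coefficient of $u$ is at most $N^Cbe^{-R(\theta)}$ in modulus.

If $\vartheta\le\theta_*$, Lemma S.1(iii) extends the corresponding term to a low-pass function bounded by
$$N^Cbe^{\nu S(\theta,\vartheta)}\le N^Cbe^{\nu S(\theta,\theta_*)}=\epsilon^{\eta+o(1)}.$$

If $\vartheta>\theta_*$, then $\alpha_*=1$. Since $R(\theta)$ increases with $\vartheta$, we have $R(\theta)\ge\{1-\alpha+o(1)\}\Lambda$. The coefficient is then at most $\epsilon^{1+\eta+o(1)}$.

Summing over the $N$ eigenvectors gives $\operatorname{Re}(z^+-z^-)(j\tau)=T_0(j\tau)+\rho_j$, where $T_0$ is real and low-pass, $\sup|T_0|=o(1)$ and $\sup_j|\rho_j|=o(\epsilon)$. By (F3) we obtain two admissible pairs with the same samples, whose three features differ by $b+o(\epsilon)$. Letting $\eta\downarrow0$ completes the proof. ∎

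## S.4. Proof of Theorem 3.3

Each lower bound above was obtained from two admissible pairs with identical samples, both having frequency within $1/\Lambda$ of $\xi$. By (A2), the data have the same law under both. Any estimate misses one of the two targets by at least half the distance between them. So under one of the two pairs this happens with probability at least $1/2$, which proves (i).

The fitted and true sample vectors differ in $\|\cdot\|_m$ by at most $\beta=2\|e\|_m+\epsilon$. Minkowski's inequality gives $\mathbb E\|e\|_m^2\le C\sigma^2$. Hence $\beta\le C(\epsilon+\gamma\sigma)$ with probability at least $1-\gamma^{-2}$. When $\beta$ is small, (S.8) and the separation condition show that $(\hat A,\hat\phi)$ is the partner at $t_m$ of the true component. Thus (S.8) gives (ii). When $\beta$ is not small, the bound in (ii) is trivial.

For (iii), take $m=\lceil\ell'\Lambda\rceil$ with $\ell'$ slightly larger than $\ell_*$. Let $\gamma\to\infty$ so slowly that $\gamma\sigma=o(\epsilon\Lambda)$. With probability tending to one, the three errors at $t_m$ are then $o(\epsilon\Lambda)$. On $[t_n,t_m]$ the true component satisfies $|A'|,|\phi''|\le\epsilon\xi\{1+o(1)\}$. With $D'=\tau(\ell'-\ell)\Lambda$, the errors of (3) are therefore at most $1+o(1)$ times $\epsilon\xi D'$, $\epsilon\xi D'$ and $\epsilon\xi D'^2/2$. Choosing $\ell'$ close enough to $\ell_*$ proves (iii). ∎
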